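# Index criteria and tree size: matching bounds for polynomial-time induction under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that some vote of the description variables has margin θ on a learning sample. For each power of two $s$, top-down induction with the Matsushita index, run level by level, builds a decision tree with at most $s$ leaves and index at most $s^{-\alpha}$, where $\alpha=\frac12\log_2\frac1{1-\theta^2}$. We ask whether an efficient algorithm can do better when the vote is short, so that a small perfect tree exists.

Under the randomized Exponential Time Hypothesis (ETH), it cannot. For every $\delta>0$ and every polynomial time bound there is a constant $A$ such that, for all $\theta\le1/4$ and $s\ge2$, no algorithm within that bound guarantees index $s^{-(1+\delta)\alpha}$. This holds even if the vote has at most $A/\theta$ voters and the output may be any partition of the domain into $s$ monomials. In the limit $\theta\to0$ we obtain, under the same hypothesis, matching bounds for every permissible index. For samples labeled by a majority of $k$ variables, with $k$ large and $\varepsilon\le1/8$, it follows that the tree size which polynomial time can guarantee for error ε is $(1/\varepsilon)^{\Theta(k^2)}$, with a constant depending on the time bound. A perfect tree with $2^k$ leaves exists on these samples, and DNF formulas of size $(1/\varepsilon)^{O(k)}$ can be found efficiently.

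*Keywords:* Decision trees; Index criteria; Boosting; Hardness of approximation

## 1. Introduction

An induction algorithm receives labeled examples and has to summarize them by a small formula with few errors. For decision trees (DT), the standard algorithms [5,18] grow the formula from its root. Each test is chosen to decrease an *index criterion*, a concave upper bound on the empirical error.

Kearns and Mansour [13] explained the success of this scheme through boosting. If some vote of the variables has margin θ, the Matsushita index reaches error ε with $(1/\varepsilon)^{O(1/\theta^2)}$ leaves. This order cannot be improved in general, because some samples admit no smaller tree (see [9,13]). Such an informational bound says nothing about samples that do have a small tree, on which a cleverer algorithm might be far better.

Nock and Nielsen [17] raised this computational question. They studied samples derived from Set Cover, and argued from Feige's threshold [8] that top-down induction with the Matsushita index is the best polynomial-time method on them. Those samples have a single negative example. Their trees reduce to one path, and neither the exponential size nor the square in the boosting bound appears.

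We answer the question on samples labeled by a short majority vote. Assuming randomized ETH, we show that top-down induction with the Matsushita index has the best possible exponent, for every margin $\theta\le1/4$ and every tree size. This is so even when the vote has $O(1/\theta)$ voters, with a constant depending on the time bound and the precision sought (Theorems 9 and 10). As $\theta\to0$, we determine the best value that can be guaranteed for every permissible index (Theorems 11 and 12). A separation between classes of formulas follows. For a majority of $k$ variables, both DT and DNF formulas have perfect representations of size $2^{O(k)}$. At fixed small error, polynomial time achieves $2^{O(k)}$ for DNF and only $2^{\Theta(k^2)}$ for DT.

Earlier hardness results for DT [11,14,15] compare the tree returned with the smallest one, without reference to a margin. The lower bounds of Blanc, Lange and Tan [4] concern particular heuristics. Those of Freund [9] and Alon et al. [2] count calls to a weak learner. A lower bound on the number of variables used would not suffice here: it gives only a linear bound on the number of leaves, since a tree may use different variables on every branch.

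Our proof has two parts. The first shows that it is hard to tell a set system containing a small even cover from one in which all small subfamilies expand almost perfectly. It combines the probabilistically checkable proofs of Guruswami et al. [10] with two known ideas: comparing assignments to overlapping lists of constraints [7], and random sparsification [3,6]. The second part hides a vote behind integer masks which cancel on the cover, and bounds the information that a single monomial carries about the class.

Section 2 fixes the notation. Sections 3 and 4 build the set systems and the samples. Section 5 contains the main results, Section 6 treats other classes of formulas, and Section 7 concludes.

## 2. Index criteria and their minimization with DT

A sample is a list of $m$ examples $(x,y)$, with $x\in\{-1,1\}^n$ and $y\in\{-1,1\}$. A literal is a variable or its negation, and a monomial is a conjunction of literals on distinct variables. We write log for the base-2 logarithm.

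A sample is a *$(k,\theta)$-sample* if there are literals $h_1,\dots,h_{k'}$, with $1\le k'\le k$, such that $y\sum_i h_i(x)\ge\theta k'$ on every example. Such a sample has a perfect DT with at most $2^k$ leaves. By averaging, it also satisfies the weak hypothesis assumption:

$$\text{for every distribution on the examples, some literal } h \text{ has } \mathbb E[y\,h(x)]\ge\theta. \tag{1}$$

The $(k,1/k)$-samples are those labeled, without ties, by a majority of at most $k$ literals.

A *partition of size $s$* is a set $f$ of $s$ monomials, exactly one of which holds at each point of the domain. The leaves of a DT form a partition. Each monomial of $f$ has fewer than $s$ literals, because flipping its literals one at a time, from a point that satisfies it, leads to distinct monomials of $f$.

A function $I$ on $[0,1]$ is *permissible* [13] if it is continuous, concave and symmetric about $1/2$, with $I(0)=0$ and $I(1/2)=1$. The usual choices are twice the error, the Gini index, the entropy and the Matsushita index:

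$$I_E(z)=2\min\{z,1-z\},\qquad I_G(z)=4z(1-z),$$
$$I_H(z)=-z\log z-(1-z)\log(1-z),\qquad I_M(z)=2\sqrt{z(1-z)}.$$

They satisfy $I_E\le I_G\le I_H\le I_M$. Put $\Psi(u,w)=(u+w)I(u/(u+w))$ and $\Psi(0,0)=0$. This function is continuous, concave, positively homogeneous and nonnegative, hence nondecreasing in each argument. If $p_\ell^\pm$ is the fraction of examples that have class $\pm1$ and satisfy ℓ, the index of $f$ is

$$\boldsymbol I(f)=\sum_{\ell\in f}\Psi(p_\ell^+,p_\ell^-). \tag{2}$$

The same formula defines the index under a distribution. For $I_M$ we have $\Psi(u,w)=2\sqrt{uw}$. By Cauchy–Schwarz, the error $\hat\varepsilon(f)$ obtained with majority labels satisfies

$$2\hat\varepsilon(f)\le\boldsymbol I_M(f)\le2\sqrt{\hat\varepsilon(f)}. \tag{3}$$

We denote by **TD** the top-down algorithm which, in each round, splits every impure leaf on the variable that decreases $\boldsymbol I_M$ most.

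An algorithm is *$c$-efficient* if it runs in time $O((mn)^c)$ and succeeds with probability at least $2/3$ over its own random choices. The algorithm and the hidden constant may depend arbitrarily on the other parameters, such as θ, $s$ and $I$.

Our assumption, **rETH**, is that for some $c_0>0$ no bounded-error randomized algorithm decides 3SAT in time $O(2^{c_0\nu})$ on formulas of size ν. Here size counts variables and clauses, which is equivalent to the usual formulation by sparsification [12].

## 3. Hard systems, few shared keys

A *block system* is a finite set of *blocks*, divided into groups $1,\dots,L$. Put $\Delta=L-1$. A block $v$ of group $i$ holds one *key* $p(v,j)$ for each $j\ne i$. This key has *type* $\{i,j\}$, and keys of different types are different.

A *solution* is a choice of one block $v_i$ per group such that $p(v_i,j)=p(v_j,i)$ for all $i\ne j$. The system is *$(K,\eta)$-expanding* if every nonempty set of at most $K$ blocks contains a block which shares at most $\eta\Delta$ of its keys with the rest of the set.

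We start from the following result, restated with one constraint for each random string of the verifier.

**Lemma 1** (Guruswami et al. [10, Theorems 1.8 and 4.2]). *There are a constant $q_0$ and infinitely many integers $M$ with the following property. A 3SAT formula of large enough size ν can be transformed, in time $2^{\nu/M^{1-o(1)}}$, into $M$ constraints of arity at most $q_0$ over an alphabet of size $2^{\nu/M^{1-o(1)}}$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise none satisfies more than $M/2$ of them. Here $o(1)$ tends to 0 as $M\to\infty$.*

Our groups are the $L=M^{\lceil M^{2/3}\rceil}$ lists of $\lceil M^{2/3}\rceil$ constraints. A *local assignment* of a group assigns the variables of its constraints and satisfies these constraints. Each group has at most $2^{\nu/M^{1/3-o(1)}}$ local assignments. Two local assignments are *compatible* if they agree on their common variables.

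**Lemma 2.** *Fix $\xi>0$, let $M$ be large enough, and let the formula be unsatisfiable. Let $Y$ contain at most one local assignment per group. Then fewer than $\xi L$ groups have a local assignment compatible with at least $\xi L$ members of $Y$.*

**Proof.** Otherwise choose one such assignment in each of these groups, and call the resulting set $X$. At least $\xi^2L^2$ ordered pairs of groups carry compatible members of $X$ and $Y$.

Let $u=\lceil5M^{1/3}\rceil$, and draw groups $i_1,\dots,i_u,j_1,\dots,j_u$ independently and uniformly. By two applications of Jensen's inequality, all $u^2$ pairs $(i_a,j_{a'})$ carry compatible members with probability at least $\xi^{2u^2}=2^{-O(M^{2/3})}$.

The groups $i_a$ list at least $5M$ independent uniform constraints. They cover at most $3M/4$ distinct constraints with probability at most $2^M(3/4)^{5M}\le2^{-M}$. The same holds for the $j_a$.

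Hence, for some outcome, all pairs are compatible and more than $M/2$ constraints occur on both sides. A variable occurring on both sides receives the same symbol from all the chosen assignments that contain it. These symbols satisfy more than $M/2$ constraints, a contradiction. □

The point of the next theorem is that $L$ does not depend on $K$.

**Theorem 3.** *For all $\eta\in(0,1)$ and $\beta>0$ there is an $L$ such that, for every $K$, a randomized algorithm of running time $O(2^{\beta\nu})$ maps a formula of size ν to a block system with $L$ groups. With probability tending to 1 as $\nu\to\infty$, the system has a solution if the formula is satisfiable, and is $(K,\eta)$-expanding if it is not.*

**Proof.** Put $\gamma=\eta/4$. Fix an integer $t$ large in terms of γ, and then $M$ large in terms of $t$ and β. If some group has no local assignment, the formula is unsatisfiable and we return the empty system. Otherwise let

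$$D=\binom{L-1}{t-1},\qquad a=\Big\lfloor\frac D{4t}\Big\rfloor\ge\frac D{8t}.$$

Let $q$ be the least power of two such that $q\ge\nu$ and each group has at most $q^a$ local assignments.

*Construction.* The letter $T$ ranges over sets of $t$ groups. A *candidate* of group $i$ is a vector $\tau=(\tau_T)_{T\ni i}\in\mathbb F_q^D$. The pairs $(T,\tau_T)$ are its *tags*.

For each group, draw an independent uniform affine map $\mathbb F_q^D\to\mathbb F_q^a$. A candidate becomes a block if it is mapped to 0 and an independent coin of probability $q^{-a}$ succeeds. Each block receives an independent uniform local assignment of its group.

For a block $v$ of group $i$, the key $p(v,j)$ consists of the type $\{i,j\}$, the restriction of the assignment of $v$ to the variables common to groups $i$ and $j$, and the tags of $v$ with $j\in T$.

There are $Lq^D\le2^{\nu/M^{1/3-o(1)}}$ candidates for large ν, which gives the running time.

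*Satisfiable formulas.* Fix an assignment satisfying all constraints. Call a candidate *good* if it becomes a block and receives the restriction of this assignment. This has probability at least $q^{-3a}$, the same for all candidates of a group. These events are pairwise independent within a group, and different groups are independent.

Let $X$ count the vectors $(\tau_T)_T$ whose $L$ restrictions are all good. Each of them gives a solution. A set $J$ of groups meets at least $D|J|/t\ge4a|J|$ sets $T$. So two independent uniform vectors have the same restrictions on $J$ with probability at most $q^{-4a|J|}$, and

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_Jq^{-4a|J|}q^{3a|J|}=(1+q^{-a})^L\longrightarrow1.$$

By Chebyshev's inequality, $X>0$ with probability tending to 1.

*Unsatisfiable formulas.* Two properties hold with probability $1-O(1/q)$.

(P1) Two distinct blocks of one group differ in at least $a$ tags.

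(P2) Every set $U$ of at most $K$ blocks carries at least $a|U|$ distinct tags.

For (P1), at most $2^Dq^{a-1}$ nonzero vectors have fewer than $a$ nonzero coordinates. Each is in the kernel of the linear part of the map with probability $q^{-a}$. For (P2), there are $O(q^{au-1})$ sets of $u\le K$ candidates with fewer than $au$ distinct tags. Each passes its coins with probability $q^{-au}$.

Assume both properties. For $v\in U$ and $T$ containing the group of $v$, let $\mathrm{mult}(v,T)$ count the blocks of $U$ with the same tag at $T$ as $v$. The number of distinct tags is $\sum_{v,T}1/\mathrm{mult}(v,T)$. By (P2), every nonempty $U$ of size at most $K$ therefore contains a block $v$ with

$$\mathbb E_T\frac1{\mathrm{mult}(v,T)}\ge\frac1{8t}, \tag{4}$$

where $T$ is uniform among the sets containing the group $i$ of $v$.

We generate this $T$ by drawing $j_1,\dots,j_{t-1}$ independently and uniformly among the groups other than $i$, and completing $\{i,j_1,\dots,j_{t-1}\}$ at random to size $t$. Blocks that share a key whose type is contained in $T$ have the same tag at $T$.

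*Step 1: small sets within a group.* For a nonempty set $Z$ of at most $16t$ blocks of group $i$, put

$$\mathrm{def}(Z)=\mathbb E_j\big[\,|Z|-|\{p(v,j):v\in Z\}|\,\big],\qquad \omega=\frac{2\ln(128t^2)}{t-1}.$$

We claim that $\mathrm{def}(Z)\le\omega|Z|\log|Z|$.

Let $|Z|\ge2$. We first show that $Z$ splits into two nonempty parts which have a common key of type $\{i,j\}$ for at most a fraction ω of the $j$. Suppose not. For $l=1,\dots,t-1$ in turn, join the blocks of $Z$ that share their key of type $\{i,j_l\}$. While there are several components, each is joined to another with probability more than ω. Thus the number of components minus one shrinks in expectation by a factor $1-\omega/2$ at each draw.

So $Z$ ends disconnected with probability less than $16t\,e^{-\omega(t-1)/2}=1/(8t)$. When it is connected, all its blocks have the same tag at $T$. This contradicts (P1).

For such a split, with $|Z_1|\le|Z_2|$, we have $\mathrm{def}(Z)\le\mathrm{def}(Z_1)+\mathrm{def}(Z_2)+\omega|Z_1|$. The claim follows by induction. For large $t$ it gives $\mathrm{def}(Z)\le\gamma|Z|/4$.

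*Step 2: larger sets within a group.* We claim that every nonempty set $U$ of at most $K$ blocks of group $i$ contains a block sharing fewer than $\gamma\Delta$ keys with the rest of $U$.

Suppose not, and take $v$ as in (4). Put $Z_0=\{v\}$. Let $Z_l$ consist of the blocks of $U$ whose key of type $\{i,j_l\}$ is held by a block of $Z_{l-1}$. Then $\mathrm{mult}(v,T)\ge|Z_{t-1}|$.

Condition on $Z_{l-1}$, of size $z\le16t$. Let $x$ count its blocks whose key of type $\{i,j_l\}$ is shared in $U$ but not within $Z_{l-1}$. By Step 1,

$$\mathbb Ex\ge\gamma z-2\,\mathrm{def}(Z_{l-1})\ge\gamma z/2.$$

Since $|Z_l|\ge z+x$ and $0\le x\le z$,

$$\mathbb E\frac1{|Z_l|}\le\frac1z\,\mathbb E\Big(1-\frac x{2z}\Big)\le\frac{1-\gamma/4}z.$$

The sets $Z_l$ increase, so $\mathbb E[1/|Z_{t-1}|]\le(1-\gamma/4)^{t-1}+1/(16t)$. For large $t$ this contradicts (4).

*Step 3: keys shared between groups.* We claim that every nonempty set $U$ of at most $K$ blocks contains a block sharing fewer than $\gamma\Delta$ keys with blocks of $U$ from other groups.

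Suppose not. For each $u\in U$, and each other group where this is possible, fix one *partner* in $U$ that shares a key with $u$. Every block has at least $\gamma\Delta$ partners, and its assignment is compatible with theirs. Put $\xi=t^{-5}$, and call two blocks *close* if they have at least $\xi L$ common partners. Lemma 2, applied to the partners of $u$, shows that fewer than $\xi L$ groups contain a block close to $u$.

Take $v$ as in (4), and put $h=\lfloor(t-1)/2\rfloor$. The *first level* consists of the partners of $v$ in groups $j_1,\dots,j_h$. The *second level* consists of their partners in groups $j_{h+1},\dots,j_{2h}$. All these blocks have the same tag at $T$ as $v$. We exclude three events.

- Two draws coincide. This has probability at most $t^2/\Delta$.
- The block $v$, or a first-level block, finds partners in fewer than $\gamma h/2$ of its $h$ draws. Each draw succeeds with probability at least $\gamma-1/\Delta\ge3\gamma/4$. By Hoeffding's inequality, the event has probability at most $te^{-\gamma^2h/8}$.
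- Two first-level blocks have the same second-level partner. Two given draws yield close blocks with probability at most $2\xi$. Blocks that are not close have the same partner at a given later draw with probability at most $2\xi$. The total is at most $t^3\xi=t^{-2}$.

Outside these events, $\mathrm{mult}(v,T)\ge(\gamma h/2)^2$. The left side of (4) is thus at most

$$\frac4{\gamma^2h^2}+\frac{t^2}\Delta+te^{-\gamma^2h/8}+\frac1{t^2}<\frac1{8t},$$

a contradiction.

*Conclusion.* Let $1\le|U|\le K$. Removing blocks one at a time, Step 2 shows that the blocks of $U$ in each group hold at least $(1-\gamma)\Delta$ distinct keys per block. In the same way, Step 3 shows that at most $\gamma\Delta|U|$ keys occur in two groups.

So $U$ holds at least $(1-2\gamma)\Delta|U|$ distinct keys among $\Delta|U|$ occurrences. At least $(1-4\gamma)\Delta|U|$ keys therefore occur exactly once, and some block holds at least $(1-\eta)\Delta$ of them. □

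## 4. Hard samples, short votes

Fix a block system with $L$ groups, a number $\eta\le1/10$, an integer $N\ge1$, and a multiple $B$ of $N$ with $B\ge N\Delta/\eta$. For $0<\theta\le1/4$ put

$$b=2\lfloor B/\theta\rfloor,\quad \sigma=b^{4/5},\quad r=b^{9/10},\quad R=\frac b{4\Delta},\quad \kappa=\frac{1+\eta}{1-2\eta},\quad \Gamma=\frac{\kappa B}\Delta.$$

In this section $o(1)$ tends to 0 as $b\to\infty$, for fixed η and $L$, uniformly in everything else. We can make $b$ large either by increasing $B$ or by decreasing θ. We have $\theta\le2B/b\le(1+o(1))\theta$, and we take $b$ large enough that $r+\Gamma\le R$ and $B+\Delta R\le b/2$.

Each block has $b$ description variables of its own. For $v$ in group $i$ and $p=p(v,j)$, let $\chi_{vp}=1$ if $i<j$, and $\chi_{vp}=-1$ otherwise. Let $y\in[-1,1]$ be a multiple of $1/N$, and let $\rho\le R$. The distribution $P_{y,\rho}$ on observations is generated as follows.

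- Each key $p$ receives an independent integer *mask* $G_p\in[-\rho,\rho]$, with probabilities proportional to $\exp(-G_p^2/2\sigma^2)$.
- Each block $v$ computes $z_v=yB+\sum_p\chi_{vp}G_p$, the sum being over its keys.
- Independently for each block, its $b$ variables are drawn uniformly among the sign vectors with sum $2z_v$.

Write $P_y=P_{y,R}$ and $Q=P_{0,r}$. Our examples follow the distribution $\mathcal D$ in which $y$ is uniform in $\{-1,1\}$ and $x\sim P_y$. The other values of $y$ and ρ serve only in the analysis.

**Lemma 4.** *If the system has a solution, every sample drawn from $\mathcal D$ is a $(2LB/\theta,\theta)$-sample.*

**Proof.** In the blocks of a solution, each mask occurs twice with opposite signs. The $Lb\le2LB/\theta$ variables of these blocks thus have sum $2LBy$. Their margin is $2B/b\ge\theta$. □

Given a monomial ℓ, call a block *heavy* if ℓ has more than $r$ literals in it, and *light* otherwise. Consider a literal of a light block $v$ which requires its variable to equal $\xi\in\{-1,1\}$. Condition on the masks and on the $j<r$ earlier literals of ℓ in that block, whose variables have sum $u$. The literal then holds with probability

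$$\frac{1+\xi\mu}2,\qquad\mu=\frac{2z_v-u}{b-j}. \tag{5}$$

If $|z_v|\le\Delta r$, then $\mu=o(1)$.

**Lemma 5.** *A monomial with $d$ literals has probability at most $2^{-(1-o(1))d}$ under $Q$. If $\Gamma\le r/2$, the same holds under $P_{y,r/2}$.*

**Proof.** In both cases $|z_v|\le\Delta r$ for all $v$. Condition on the masks. Light blocks are handled by (5). The $j>r$ literals of a heavy block hold with probability at most

$$2^{b-j}\Big/\binom b{b/2+z_v}\le(b+1)\,2^{-j+4z_v^2/b}.$$

Here we used the entropy bound on binomial coefficients and $I_H\ge I_G$. Finally $z_v^2/b\le\Delta^2b^{4/5}=o(r)$. □

On an expanding system, the signal $B$ can be imitated by a change of masks spread evenly over the keys.

**Lemma 6.** *Let $U$ be a set of at most $K$ blocks of a $(K,\eta)$-expanding system. There are multiples $\zeta_p$ of $N$, with $|\zeta_p|\le\Gamma$, such that $\sum_p\chi_{vp}\zeta_p=B$ for all $v\in U$.*

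**Proof.** By expansion, $U$ can be ordered so that each block has at least $(1-\eta)\Delta$ keys held by no earlier block. Treat the blocks in this order. The new keys of a block must contribute a multiple of $N$ of absolute value at most $B+\eta\Delta\Gamma$. Spread it as evenly as possible in multiples of $N$. Each new value is at most

$$\frac{B+\eta\Delta\Gamma}{(1-\eta)\Delta}+N\le\Gamma$$

in absolute value, because $N\Delta\le\eta B$ and $(1-2\eta)\kappa=1+\eta$. □

The next lemma is the core of the analysis. It says that each literal of a monomial carries essentially no more evidence than an independent coin of bias $\kappa\theta$.

**Lemma 7.** *Let the system be $(K,\eta)$-expanding, and let ℓ have $d\le K$ literals. There are functions $X_0,w_1,\dots,w_d$ of the masks and a number $V_0$, with $|w_i|\le(\kappa+o(1))\theta$ and $0\le V_0\le o(1)\theta^2d$, such that*

$$\Lambda_y=e^{yX_0-y^2V_0/2}\prod_{i=1}^d(1+yw_i)$$

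*satisfies, for all multiples $y$ of $1/N$ in $[-1,1]$,*

$$P_y(\ell)\ge e^{-o(1)\theta^2d}\,\mathbb E_Q[\Lambda_y\mathbf 1_\ell]. \tag{6}$$

*If $\Gamma\le r/2$, then also*

$$\mathbb E_Q[\Lambda_y\mathbf 1_\ell]\ge e^{-o(1)\theta^2d}\,P_{y,r/2}(\ell). \tag{7}$$

**Proof.** Apply Lemma 6 to the blocks met by ℓ. Let $W$ be the set of their keys, and let $H$ be the set of keys of the heavy blocks. Then $|W|\le\Delta d$ and $|H|\le\Delta d/r$.

For an integer vector $G\in[-r,r]^W$, define $G^y_p=G_p-y\zeta_p$ on $H$ and $G^y_p=G_p$ elsewhere. Passing from signal 0 and masks $G$ to signal $y$ and masks $G^y$ changes $z_v$ by $ye_v$, where

$$e_v=\sum_{p\notin H}\chi_{vp}\zeta_p.$$

For a heavy block $e_v=0$, so the probability of its literals does not change. We put $w_i=0$ for these literals.

For a light block $|e_v|\le\kappa B$. The probability (5) of its literal $i$ is multiplied by $1+yw_i$, where

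$$w_i=\frac{2\xi e_v}{(b-j)(1+\xi\mu)}.$$

This satisfies the stated bound, and in particular $|w_i|<1/2$.

The Gaussian weight of the masks is multiplied by $e^{yX_0-y^2V_0/2}$, where

$$X_0=\sum_{p\in H}\frac{\zeta_pG_p}{\sigma^2},\qquad V_0=\sum_{p\in H}\frac{\zeta_p^2}{\sigma^2}\le\frac{d\,\kappa^2B^2}{r\sigma^2}=O(b^{-1/2})\,\theta^2d.$$

Writing $C_\rho=\sum_{|g|\le\rho}e^{-g^2/2\sigma^2}$, we get

$$\mathbb E_Q[\Lambda_y\mathbf 1_\ell]=C_r^{-|W|}\sum_{G\in[-r,r]^W}e^{-\|G^y\|^2/2\sigma^2}\Pr(\ell\mid y,G^y).$$

The map $G\mapsto G^y$ is a translation by an integer vector. Its image lies in $[-R,R]^W$, and it contains all integer points of $[-r/2,r/2]^W$ when $\Gamma\le r/2$. This proves (6) and (7) up to a factor $(C_R/C_{r/2})^{|W|}$.

Finally $C_R/C_{r/2}\le1+b\,e^{-b^{1/5}/8}=1+o(1)b^{-2}$ and $\theta\ge1/b$. So this factor is $e^{o(1)\theta^2d}$. □

It remains to pass from the distribution to finite samples.

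**Lemma 8.** *Assume rETH. For all $c\ge1$ and $0<\eta\le1/10$ there is an $L$ with the following property. Let $N,B,\theta$ be as above, let $I$ be permissible, let $s\ge1$, and let $u<u'$. Suppose that, for every $(s,\eta)$-expanding system with $L$ groups, all partitions of size at most $s$ have index at least $u'$ under $\mathcal D$. Then no $c$-efficient algorithm returns a partition of size at most $s$ and index at most $u$ on all $(2LB/\theta,\theta)$-samples.*

**Proof.** Apply Theorem 3 with β small in terms of $c$ and $c_0$, and with $K=s$. There are $n=O(2^{\beta\nu})$ description variables, and $2^{O(\nu)}$ monomials with fewer than $s$ literals.

Draw $m=O(\nu)$ examples from $\mathcal D$. Rounding the mask probabilities to $O(\nu)$ bits has a negligible effect. By Hoeffding's inequality and the uniform continuity of Ψ, with probability tending to 1 every partition of size at most $s$ has empirical index within $(u'-u)/4$ of its index under $\mathcal D$.

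Run the supposed algorithm for its allotted time. Accept if it returns a partition of size at most $s$ whose index, computed to a sufficient fixed precision, is below $(u+u')/2$. A satisfiable formula is accepted with probability at least $2/3-o(1)$ by Lemma 4. An unsatisfiable one is accepted with probability tending to 0. The running time is $2^{O(c\beta\nu)}$, which contradicts rETH. □

## 5. Main results

We begin with the Matsushita index. Put

$$\alpha(\theta)=\frac12\log\frac1{1-\theta^2}.$$

**Theorem 9.** *Assume rETH. For all $c\ge1$ and $\delta>0$ there is a constant $A\ge1$ such that the following holds for every $\theta\in(0,1/4]$ and every integer $s\ge2$. No $c$-efficient algorithm returns, on all $(A/\theta,\theta)$-samples, a partition $f$ of size at most $s$ with*

$$\boldsymbol I_M(f)\le s^{-(1+\delta)\alpha(\theta)}.$$

**Proof.** Take $N=1$. We choose η small in terms of δ, then $L$ by Lemma 8, then $B$ large, and we put $A=2LB$. Since $b\ge8B$, the $o(1)$ terms of Section 4 are small uniformly in θ and $s$.

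Consider an $(s,\eta)$-expanding system, a partition $f$ of size at most $s$, and a monomial $\ell\in f$ with $d<s$ literals. By (6) and Cauchy–Schwarz,

$$\sqrt{P_1(\ell)P_{-1}(\ell)}\ge e^{-o(1)\theta^2d}\,\mathbb E_Q\big[\sqrt{\Lambda_1\Lambda_{-1}}\,\mathbf 1_\ell\big].$$

Now $\Lambda_1\Lambda_{-1}=e^{-V_0}\prod_i(1-w_i^2)$. The right side is therefore at least

$$Q(\ell)\,e^{-o(1)\theta^2d}\big(1-(\kappa+o(1))^2\theta^2\big)^{d/2}\ge Q(\ell)\,2^{-(1+\delta/3)\alpha(\theta)d}.$$

The last inequality holds for small η and large $B$. Indeed $\alpha(\theta)\ge\theta^2/2$, and $\alpha(\kappa\theta)/\alpha(\theta)\to1$ as $\kappa\to1$, uniformly for $\theta\le1/4$.

By Lemma 5, the last expression is at least $Q(\ell)^{1+(1+\delta/2)\alpha(\theta)}$. The numbers $Q(\ell)$ sum to 1 over $f$. By convexity, the index under $\mathcal D$ satisfies

$$\sum_{\ell\in f}\sqrt{P_1(\ell)P_{-1}(\ell)}\ge\sum_{\ell\in f}Q(\ell)^{1+(1+\delta/2)\alpha(\theta)}\ge s^{-(1+\delta/2)\alpha(\theta)}.$$

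Lemma 8 concludes. □

The exponent $\alpha(\theta)$ is attained by **TD**. This is the argument of Kearns and Mansour [13], applied level by level.

**Theorem 10.** *On a sample satisfying (1), $d$ rounds of **TD** give a DT $f$ with at most $s=2^d$ leaves and $\boldsymbol I_M(f)\le s^{-\alpha(\theta)}$.*

**Proof.** At an impure leaf, apply (1) to the distribution that gives weight $1/2$ to each class, uniformly among the examples of that class in the leaf. Some literal holds on a fraction $u$ of the positive examples and $w$ of the negative ones, with $u-w\ge\theta$. Splitting on it multiplies the contribution of the leaf by

$$\sqrt{uw}+\sqrt{(1-w)(1-u)}\le\sqrt{(u+1-w)(w+1-u)}\le\sqrt{1-\theta^2}.$$

**TD** does at least as well at every impure leaf, and the initial index is at most 1. □

We turn to an arbitrary permissible index. For $\lambda>0$ define

$$I^*(\lambda)=\mathbb E\,I\Big(\frac1{1+e^{-2W}}\Big),\qquad W\sim\mathcal N(\lambda,\lambda).$$

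This function is continuous. By the symmetry of $I$ and a change of measure,

$$I^*(\lambda)=\tfrac12\,\mathbb E\,\Psi\big(e^{X-\lambda/2},e^{-X-\lambda/2}\big),\qquad X\sim\mathcal N(0,\lambda). \tag{8}$$

**Theorem 11.** *Assume rETH. For every permissible $I$, all $\lambda,\delta>0$ and $c\ge1$, there is a constant $A$ such that the following holds for all small enough θ. No $c$-efficient algorithm returns, on all $(A/\theta,\theta)$-samples, a partition $f$ of size at most $2^{\lambda/\theta^2}$ with $\boldsymbol I(f)\le I^*(\lambda)-\delta$.*

**Proof.** Choose η so small that $\lambda'=(1+\eta)^2\kappa^2\lambda$ satisfies $I^*(\lambda')>I^*(\lambda)-\delta/3$.

Next choose $N$ with the following property. If a real random variable $X'$ satisfies

$$\big|\,\mathbb Ee^{yX'-y^2\lambda'/2}-1\,\big|\le1/N\quad\text{for all multiples } y \text{ of } 1/N \text{ in } [-1,1], \tag{9}$$

then

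$$\tfrac12\,\mathbb E\,\Psi\big(e^{X'-\lambda'/2},e^{-X'-\lambda'/2}\big)>I^*(\lambda')-\delta/3. \tag{10}$$

Such an $N$ exists. Otherwise take a counterexample for each $N$. Their moment generating functions are convex and uniformly bounded on $[-1,1]$, so by (9) they converge to $e^{y^2\lambda'/2}$ on $(-1,1)$. The variables then converge in law to $\mathcal N(0,\lambda')$. As Ψ is continuous and nonnegative, Fatou's lemma and (8) give a contradiction.

Take $L$ from Lemma 8, fix an admissible $B$, and put $A=2LB$ and $s=\lfloor2^{\lambda/\theta^2}\rfloor$. Let $\theta\to0$. Then $b\to\infty$ while Γ stays fixed, so $\Gamma\le r/2$.

Consider an $(s,\eta)$-expanding system and a partition $f$ of size at most $s$. Call a monomial *short* if it has at most $(1+\eta)\lambda/\theta^2$ literals. By Lemma 5, the other monomials of $f$ have total probability $o(1)$ under $Q$ and under every $P_{y,r/2}$.

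Draw masks and an observation from $Q$, conditioned on the satisfied monomial $\ell\in f$ being short. With the quantities that Lemma 7 attaches to ℓ, put

$$X=X_0+\sum_iw_i,\qquad V=V_0+\sum_iw_i^2.$$

For small θ we have $V\le\lambda'$. Since $\sum_i|w_i|^3=O(\theta)$, we have uniformly

$$\Lambda_y=(1+o(1))\,e^{yX-y^2V/2}.$$

Let $X'=X+\sqrt{\lambda'-V}\,Z$, with $Z$ an independent standard normal variable, and put $\Lambda'_y=e^{yX'-y^2\lambda'/2}$. Averaging over $Z$ turns $\Lambda'_y$ into $e^{yX-y^2V/2}$. Summing (6) and (7) over the short monomials thus gives $\mathbb E\Lambda'_y=1+o(1)$. So (9) holds for small θ.

Inequality (6) also gives $P_{\pm1}(\ell)\ge(1-o(1))\,\mathbb E[\Lambda'_{\pm1}\mathbf 1_\ell]$ for each short ℓ. Since Ψ is monotone, homogeneous and concave, Jensen's inequality bounds the index under $\mathcal D$:

$$\tfrac12\sum_{\ell\in f}\Psi\big(P_1(\ell),P_{-1}(\ell)\big)\ge(1-o(1))\,\tfrac12\,\mathbb E\,\Psi(\Lambda'_1,\Lambda'_{-1}).$$

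By (10), this is at least $I^*(\lambda)-5\delta/6$ for small θ. Lemma 8 concludes. □

This bound is also attained. The algorithm is boosting by majority [9], in the form of a drifting game [19], applied to the loss associated with $I$.

**Theorem 12.** *Fix a permissible $I$ and $\lambda>0$. For each θ, an algorithm running in time $O(mn)$ returns, on every sample satisfying (1), a DT $f$ with at most $2^{\lambda/\theta^2}$ leaves and $\boldsymbol I(f)\le I^*(\lambda)+o(1)$, where $o(1)\to0$ as $\theta\to0$.*

**Proof.** For an integer $z$, put $q_z=(1+\theta)^z/((1+\theta)^z+(1-\theta)^z)$. Choose tangent lines to $I$ at the points $q_z$, symmetrically under $z\mapsto-z$. Let $\varphi(z)$ be the value at 1 of the tangent at $q_z$. This tangent is then $u\mapsto u\varphi(z)+(1-u)\varphi(-z)$, and φ is nonincreasing by concavity.

Let $d=\lfloor\lambda/\theta^2\rfloor$. Since tangents lie above $I$, the complete tree on literals $h_1,\dots,h_d$ has index at most the sample average of $\varphi(y\sum_jh_j(x))$.

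Let $S_j$ be a sum of $j$ independent signs of mean θ, and put $\varphi_j(z)=\mathbb E\varphi(z+S_{d-j})$. For $u=\pm1$,

$$\varphi_{j+1}(z+u)=\varphi_j(z)-(u-\theta)\,\omega_j(z),\qquad \omega_j(z)=\tfrac12\big(\varphi_{j+1}(z-1)-\varphi_{j+1}(z+1)\big)\ge0.$$

Once $h_1,\dots,h_j$ are chosen, give each example the weight $\omega_j(y\sum_{i\le j}h_i(x))$ and choose $h_{j+1}$ by (1). Any literal will do if all weights vanish. The sample average of $\varphi_j(y\sum_{i\le j}h_i(x))$ then never increases, so $\boldsymbol I(f)\le\mathbb E\varphi(S_d)$.

As $\Pr(S_d=z)/\Pr(S_d=-z)=q_z/(1-q_z)$, this bound equals $\mathbb EI(q_{S_d})$. It tends to $I^*(\lambda)$ because $\theta S_d$ converges in law to $\mathcal N(\lambda,\lambda)$. The finitely many weights can be rounded at an arbitrarily small cost. □

For samples labeled by a majority, we obtain the following statement on the error.

**Corollary 13.** *On $(k,1/k)$-samples, **TD** reaches error at most ε with $(1/\varepsilon)^{O(k^2)}$ leaves, for $\varepsilon\le1/8$. Under rETH, for every $c\ge1$ there are $c'>0$ and $k_0$ such that, for all $k\ge k_0$ and $0<\varepsilon\le1/8$, no $c$-efficient algorithm returns on all these samples a DT with error at most ε and at most $(1/\varepsilon)^{c'k^2}$ leaves.*

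**Proof.** For the first claim, use Theorem 10 with $d=\lceil2k^2\ln(1/\varepsilon)\rceil$, and (3).

For the second, take $A$ from Theorem 9 with $\delta=1$. Put $k_0=4A$, $\theta=A/k$, $c'=1/(12A^2)$ and $s=\lfloor(1/\varepsilon)^{c'k^2}\rfloor\ge2$. Every $(A/\theta,\theta)$-sample is a $(k,1/k)$-sample, and $\alpha(\theta)\le\theta^2$. By (3), a tree with error at most ε has

$$\boldsymbol I_M(f)\le2\sqrt\varepsilon\le\varepsilon^{1/6}\le s^{-2\alpha(\theta)}.$$

This is what Theorem 9 excludes. □

## 6. Extension of the results

The lower bounds pass to any class whose formulas can be evaluated efficiently by reading at most $d$ variables, chosen adaptively. Such a formula unfolds into a DT with at most $2^d$ leaves, however many variables it mentions in all. Under the hypotheses of Corollary 13, no $c$-efficient algorithm can therefore guarantee error ε with $d\le c'k^2\log(1/\varepsilon)$.

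This applies to the depth of a branching program, so the depth obtained by Mansour and McAllester [16] is optimal up to a constant factor. It also applies to the sum of the depths in a forest, and, up to a constant factor, to the depth of a DT whose tests are conjunctions of bounded size.

The exponential bound on *size* does not survive when monomials may overlap. The construction below is the classical random DNF for approximate majority (see Ajtai [1]).

**Theorem 14.** *For $0<\varepsilon\le1/8$, a randomized algorithm returns on every $(k,1/k)$-sample a DNF formula of size $(1/\varepsilon)^{O(k)}$ and expected error at most ε. Its running time is polynomial in $m$, $n$ and this size.*

**Proof.** Put $\theta=1/k$. Linear programming gives a distribution on literals with $\mathbb E_h[y\,h(x)]\ge\theta$ for every example. Let $w=\lceil k\ln(1/\varepsilon)\rceil$. Take the disjunction of $\lceil(2/(1+\theta))^w\ln(1/\varepsilon)\rceil$ independent conjunctions, each made of $w$ independent literals from this distribution.

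A positive example satisfies each conjunction with probability at least $((1+\theta)/2)^w$, so it is rejected with probability at most ε. A negative example is accepted with probability at most

$$2\ln(1/\varepsilon)\Big(\frac{1-\theta}{1+\theta}\Big)^w\le2\varepsilon^2\ln(1/\varepsilon)\le\varepsilon. \qquad\square$$

A DNF formula is also a decision list whose rules are monomials. Thus DT, DNF formulas and such decision lists all represent these samples perfectly in size $2^{O(k)}$. At fixed error, the last two can be induced within that size, while under rETH decision trees cannot. This gap between classes is purely computational.

## 7. Discussion and conclusion

Under rETH and for margins up to $1/4$, the rate at which **TD** decreases the Matsushita index is the limit of polynomial-time induction. Lookahead, pruning and global optimization cannot improve its worst-case exponent within a fixed polynomial time bound, even when a perfect tree of depth $O(1/\theta)$ exists. The conclusion that Nock and Nielsen [17] drew from samples with one negative example thus holds in the two-sided setting of boosting, with the exact exponent.

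The comparison between indexes changes. We have $I_M^*(\lambda)=e^{-\lambda/2}$ and $I_E^*(\lambda)=2\Phi(-\sqrt\lambda)$, where Φ is the standard normal distribution function. The thresholds for Gini and entropy lie in between. All four are therefore $e^{-(1+o(1))\lambda/2}$ as $\lambda\to\infty$, and **TD** attains this exponent for all of them with one tree. The ranking of [17] concerns the decrease guaranteed at a single split, and it does not show in this exponent. Our results make no claim about the greedy algorithms driven by Gini or entropy.

The order $1/\theta$ for the number of voters is the least possible, since a vote of $k$ literals without ties has margin at least $1/k$. The constant $A$ of Theorem 9 has to grow with $c$, because for fixed θ the vote can be found by exhaustive search. We do not know whether $A$ can be taken close to 1 as $\theta\to0$, which would give the exact constant in Corollary 13. Nor do we know whether rETH can be replaced by the assumption $\mathrm{FPT}\ne\mathrm W[1]$.
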